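# The Exponential Cost of Robust Consensus on Directed Cycles under Time-Varying Input Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the exponential order of the static consensus gain needed by $N$ identical controllable single-input agents $(A,B)$ of order $n$ on an unweighted directed cycle. The inputs carry time-varying uncertainties in a sector $[\delta_1,\delta_2]$, with $0<\delta_1<\delta_2$. For every positive convergence rate above $-\mathrm{tr}(A)/n$, the least gain is $e^{(\gamma+o(1))N}$, where $\gamma\ge\frac14\ln(\delta_2/\delta_1)$ is explicit and independent of the agent. For every rate below this threshold, a gain $O(N)$ suffices if the sector is narrower than a bound independent of $N$. For time-invariant nonlinearities, a gain $O(N^2)$ suffices at every rate. Hence, above the threshold, designs certified by one Lyapunov function for the whole sector are exponentially conservative for time-invariant nonlinearities.

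## 1 Introduction

The actuators of a multi-agent system (MAS) rarely deliver exactly the commanded input. A common model confines the delivered input to a sector, which turns the MAS into a network of Lur'e systems. Nguyen, Narikiyo and Kawanishi [1] used this model to derive LMI designs of a static consensus gain with a prescribed convergence rate, for undirected graphs and for directed cycles. Their conditions are only sufficient. It is therefore natural to ask what a better design could achieve on a directed cycle.

Directed cycles are known to scale poorly even without uncertainty. Junussov [2] showed that double integrators need a gain of order $N^2$, and Tegling, Bamieh and Sandberg [3] studied the failure of fixed gains in growing networks. Boczkowski, Peres and Sousi [4] showed that site-dependent but constant holding probabilities can change the order of the mixing time on an Eulerian digraph, although it stays polynomial.

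Exponential slowdowns are known when the network itself changes. Olshevsky and Tsitsiklis [5] prove one for switching undirected graphs and attribute the result to Cao, Spielman and Morse. Huang [6] uses time-dependent conductances to trap two random walks at opposite ends of a path. Saloff-Coste and Zúñiga [7] study perturbations that travel around a circle. The ideas of two traps and of a travelling perturbation, both used below, thus appear in earlier work. These papers concern scalar averaging, however. For higher-order agents the designer also chooses the zeros of the loop, possibly depending on $N$, and a lower bound must defeat every such choice.

This paper makes three contributions for controllable single-input agents on a fixed directed cycle. First, when the required rate exceeds $-\mathrm{tr}(A)/n$, time-varying input uncertainty in any positive sector, however narrow, forces an exponentially large gain, and the exponent is found exactly. To our knowledge, only polynomial lower bounds were known for this network. Second, the threshold is sharp: below it, sufficiently narrow sectors cost only $O(N)$. Third, the time-invariant nonlinearities considered in [1] cost only $O(N^2)$. The exponential bound nevertheless applies to the method of [1], and to every refinement of it that keeps a single Lyapunov function.

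The notation is as follows. The complex unit is $j$, and $D=d/dt$. For a family $x=(x_1,\dots,x_N)$ of scalars or vectors, $[x]=\max_{i,l}\|x_i-x_l\|$. The letter $C$ denotes positive constants independent of $N$ and of the controller gain. Constants $C_x$ may also depend on these and on the initial state, but not on time.

## 2 Problem Setting

### 2.1 Communication Graph

Agents are indexed modulo $N\ge3$, and agent $i$ receives information from agent $i+1$ with unit weight. The Laplacian is $(\mathcal Lx)_i=x_i-x_{i+1}$. Its nonzero eigenvalues are $\lambda_l=1-e^{2\pi jl/N}$, $l=1,\dots,N-1$.

### 2.2 Problem Description

Consider the agents and the control law
$$\dot x_i=Ax_i+Bu_i,\qquad u_i=f_i(t,z_i),\qquad z_i=K(x_i-x_{i+1}),\tag{1}$$
where $x_i\in\mathbb R^n$. Two assumptions hold throughout.

- **A1:** $u_i\in\mathbb R$, and $(A,B)$ is controllable.
- **A2:** $(f_i(t,z)-\delta_1z)(f_i(t,z)-\delta_2z)\le0$, where $0<\delta_1<\delta_2$.

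Along any solution, $u_i=d_i(t)z_i$ with measurable $d_i(t)\in[\delta_1,\delta_2]$. Conversely, all such functions $d_i$ satisfy A2, and we call them *admissible*. Put
$$\kappa=\frac{\delta_2}{\delta_1},\qquad \hat\delta=\frac{\kappa-1}{\kappa+1},\qquad \bar\alpha=-\frac{\mathrm{tr}A}{n}.$$

**Definition 1.** The gain $K$ achieves *robust consensus at rate* $\alpha>0$ if $\sup_{t\ge0}e^{\alpha t}[x(t)]<\infty$ for all admissible $d_i$ and all initial states.

**Design problem (least robust gain).** Determine the growth in $N$ of
$$g_N(\alpha)=\inf\{\|K\|:\ K\text{ achieves robust consensus at rate }\alpha\}.$$

## 3 Robust Consensus Limits and Design under Input Uncertainties

We first rewrite the closed loop. For a real shift $\alpha$, let
$$p(s)=\det((s-\alpha)I_n-A)=s^n+p_1s^{n-1}+\dots+p_n,$$
so that $p_1=n(\bar\alpha-\alpha)$. In the controllable canonical coordinates of $(A+\alpha I_n,B)$, the vector $e^{\alpha t}x_i$ is $(\phi_i,D\phi_i,\dots,D^{n-1}\phi_i)$, and
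$$p(D)\phi_i=d_i(t)\,h(D)(\phi_{i+1}-\phi_i).\tag{2}$$
The real polynomial $h$ has degree less than $n$. Its coefficients are related to $K$ by a fixed linear isomorphism.

Let $k$ be the coefficient of $s^{n-1}$ in $h$. If $k\ne0$, write $h=kq$ with $q=s^{n-1}+q_1s^{n-2}+\dots+q_{n-1}$. Absent coefficients are taken to be zero. With $y_i=q(D)\phi_i$ and $\eta_i=(\phi_i,\dots,D^{n-2}\phi_i)$, division of $p$ by $q$ gives
$$\begin{aligned}\dot\eta_i&=F\eta_i+Gy_i,\\ \dot y_i&=-by_i+H\eta_i+kd_i(t)(y_{i+1}-y_i),\end{aligned}\tag{3}$$
where $b=p_1-q_1$ and $F$ has characteristic polynomial $q$. For Hurwitz $q$, put
$$\Gamma=\int_0^\infty|He^{Ft}G|\,dt.$$
If $n=1$, then $\eta_i$ is absent and $\Gamma=0$.

Next we define the exponent. The function $E(\theta)=(e^\theta-1)/\theta$, with $E(0)=1$, increases from $0$ to $\infty$ on $\mathbb R$. For $c\in[\delta_1,\delta_2]$, define $\theta_1(c),\theta_2(c)\ge0$ by
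$$\delta_1E(\theta_1)=c=\delta_2E(-\theta_2),$$
and set
$$\gamma=\frac12\max_{c\in[\delta_1,\delta_2]}\frac{\theta_1\theta_2}{\theta_1+\theta_2}.\tag{4}$$
This number depends only on $\kappa$. The function $\theta_1$ increases, $\theta_2$ decreases, and both equal $\ln\kappa$ at $c_0=(\delta_2-\delta_1)/\ln\kappa$. At a maximizer, the ratio in (4) is less than $\min(\theta_1,\theta_2)\le\ln\kappa$. Hence
$$\tfrac14\ln\kappa\le\gamma<\tfrac12\ln\kappa.\tag{5}$$

### 3.1 Rates above the Threshold

**Theorem 1.** *Under A1–A2, for every $\alpha>\max(0,\bar\alpha)$,*
$$\lim_{N\to\infty}\frac1N\ln g_N(\alpha)=\gamma.$$

The proof uses three lemmas. The first gives the upper bound. The second restricts the zeros that a successful gain can have. The third constructs the travelling wave that defeats smaller gains.

**Lemma 1.** *Fix $\gamma'>\gamma$. For all large $N$ and all admissible $d_i$, every solution of $\dot y_i=d_i(t)(y_{i+1}-y_i)$ satisfies*
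$$[y(N^2)]\le(1-e^{-\gamma'N})[y(0)].$$

**Proof.** Suppose that this fails along a subsequence. Put $t_N=N^2$ and $\epsilon_N=e^{-\gamma'N}$, and normalize $\min_i y_i(0)=0$, $\max_i y_i(0)=1$. Then $y(t)\in[0,1]^N$. Extend all indices periodically to $\mathbb Z$. There are $i<i'<i+N$ with $y_i(t_N)>1-\epsilon_N$ and $y_{i'}(t_N)<\epsilon_N$.

*Two tubes.* Let $X_s$ and $X'_s$, $0\le s\le t_N$, be Markov chains that start at $i$ and $i'$ and jump from $l$ to $l+1$ at rate $d_l(t_N-s)$. Along either chain, $y_l(t_N-s)$ is a martingale. Call a path of $X$ *good* if this quantity always exceeds $1/2$, and a path of $X'$ good if it always stays below $1/2$. By Doob's inequality, each chain is good with probability at least $1-2\epsilon_N$.

The difference between a good path of $X'$ and a good path of $X$ changes by unit steps and is never a multiple of $N$. It therefore stays in $(0,N)$. Let $L_s,U_s$ be the least and greatest positions at time $s$ of good paths of $X$, and define $L'_s,U'_s$ likewise. Then $U_s<L'_s$ and $U'_s<L_s+N$, so the two widths sum to less than $N$.

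One tube thus has average width at most $N/2$ over the integers $s=0,\dots,t_N$. The remaining argument is the same for either chain, so suppose it is that of $X$.

*Averaging.* Let $m_s\in[L_s,U_s]$ be a median of $X_s$. Given $X_s$, the increment $X_{s+r}-X_s$ lies stochastically between $\mathrm{Poi}(\delta_1r)$ and $\mathrm{Poi}(\delta_2r)$. On a further subsequence, $(m_{t_N}-m_0)/t_N\to c\in[\delta_1,\delta_2]$, and the averages of $(U_s-m_s)/N$ and $(m_s-L_s)/N$ tend to $\ell_1$ and $\ell_2$, with $\ell_1+\ell_2\le1/2$.

Let $r$ be an integer of order $N$. Medians at times at most $r$ apart differ by $O(N)$, because with positive probability the path is good and jumps at most $2\delta_2r$ times in between. By telescoping, the average of $m_{s+r}-m_s$ over $0\le s\le t_N-r$ is $cr+o(N)$. Hence there are times $s,s'$ with
$$U_{s+r}-m_s\le cr+\ell_1N+o(N),$$
$$L_{s'+r}-m_{s'}\ge cr-\ell_2N-o(N).$$
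The events $X_s\ge m_s$ and $X_{s'}\le m_{s'}$ each have probability at least $1/2$. Leaving the tube has probability at most $2\epsilon_N$. Therefore
$$\Pr\{\mathrm{Poi}(\delta_1r)>cr+\ell_1N+o(N)\}\le4\epsilon_N,\tag{6}$$
$$\Pr\{\mathrm{Poi}(\delta_2r)<cr-\ell_2N-o(N)\}\le4\epsilon_N.\tag{7}$$

*Poisson tails.* Take $\theta>\theta_1(c)$ and $\ell>\ell_1$, and put
$$r=\left\lfloor\frac{\ell N}{\delta_1(e^\theta-E(\theta))}\right\rfloor.$$
The value $\lfloor\delta_1e^\theta r\rfloor=\delta_1E(\theta)r+\ell N+O(1)$ lies in the event in (6). By Stirling's formula, its probability is
$$\exp\{-\delta_1r(\theta e^\theta-e^\theta+1)+o(N)\}=e^{-\theta\ell N+o(N)}.$$
Letting $\theta$ and $\ell$ decrease to their limits gives $\gamma'\le\theta_1(c)\ell_1$.

Similarly, take $\theta>\theta_2(c)$, $\ell>\ell_2$ and $r=\lfloor\ell N/(\delta_2(E(-\theta)-e^{-\theta}))\rfloor$. The value $\lfloor\delta_2e^{-\theta}r\rfloor$ lies in the event in (7) and has probability $e^{-\theta\ell N+o(N)}$. Thus $\gamma'\le\theta_2(c)\ell_2$.

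It follows that $\theta_1,\theta_2>0$ and $\gamma'(1/\theta_1+1/\theta_2)\le1/2$. This contradicts $\gamma'>\gamma$. ∎

**Lemma 2.** *Fix $p$ with $p_1<0$. Suppose that all roots of $p+\delta_1\lambda_lh$, $l=1,\dots,N-1$, lie in the closed left half plane. Then $k\ge N^2/C$. Put $\omega=\max\{1,\max_l|q_l|^{1/l}\}$. For large $N$,*
$$\omega\le Ck/N,\qquad q_1\ge-C\omega^2/k,\tag{8}$$
*and if $\omega>1$, then*
$$3q_1^2+2q_2\ge\omega^2/C.\tag{9}$$

**Proof.** Consider a complex monic polynomial with successive coefficients $1,e_1,e_2,\dots$ and roots $s_l$ in the closed left half plane. We have $\sum s_l^2=e_1^2-2e_2$ and $|s|^2=2(\mathrm{Re}\,s)^2-\mathrm{Re}(s^2)$. Hence
$$\sum|\mathrm{Re}\,s_l|=\mathrm{Re}\,e_1,\qquad \sum|s_l|^2\le3|e_1|^2+2\,\mathrm{Re}\,e_2.\tag{10}$$

First take $\nu=\delta_1\lambda_1k$. Then $p_1+\mathrm{Re}\,\nu\ge0$, which gives $k\ge N^2/C$. This settles the case $n=1$, so let $n\ge2$.

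The polynomial $p+\nu q$ has coefficients $e_l=p_l+\nu q_{l-1}$, where $q_0=1$. Let $M$ be the largest modulus of its roots. The imaginary part of $\sum s_l^2=e_1^2-2e_2$ gives
$$|q_1\,\mathrm{Im}\,\nu|\le CM\,\mathrm{Re}\,\nu,$$
so $|q_1|\le CM/N$. Since $|\nu|\to\infty$, (10) yields $M^2\le C|\nu|^2+CM|\nu|$, and thus $M\le C|\nu|$. By Vieta's formulas, $|q_l|\le C|\nu|^l$. Hence $\omega\le C|\nu|\le Ck/N$.

Now take $\nu=\delta_1\lambda_{\lfloor N/2\rfloor}k$, and put $\chi=\omega/\nu$. Then $|\chi|\le C\omega/k\to0$. The polynomials
$$\hat p(s)=\omega^{-n}p(\omega s),\qquad \hat q(s)=\omega^{1-n}q(\omega s)$$
have bounded coefficients, and the roots of $\hat q$ have modulus at most $2$. By Rouché's theorem on $|s|=3$,
$$\hat q+\chi\hat p=(\chi s+u)\tilde q,$$
where $\tilde q$ is monic of degree $n-1$. Its roots lie in $|s|<3$ and in the closed left half plane. Comparing coefficients gives $u=1+O(|\chi|)$, and then $\tilde q=\hat q+O(|\chi|)$ coefficientwise.

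The inequality $\mathrm{Re}\,\tilde q_1\ge0$ now gives the second part of (8). If $\omega>1$, some nonleading coefficient of $\hat q$ has modulus $1$. Then $\tilde q$ has a root of modulus at least $1/C$, and (10) gives (9). ∎

For $P>0$, let $\mathcal B_P$ be the space of bounded measurable real functions with $v(\xi+P)=-v(\xi)$, under the supremum norm. Define
$$\|v\|_1=\int_{-P}^0|v|,\qquad (Tv)(\xi)=\frac12\int_{\xi-P}^\xi v.$$
Then $Tv\in\mathcal B_P$, $(Tv)'=v$ almost everywhere, and $\|Tv\|_\infty\le\frac12\|v\|_1\le\frac P2\|v\|_\infty$.

**Lemma 3.** *Fix $c\in(\delta_1,\delta_2)$ and $0<\zeta<\theta_1/(\theta_1+\theta_2)$. Consider a sequence of numbers $P\to\infty$, $\sigma>0$, $\mu\in[0,1]$, and operators $\mathcal S=T\mathcal S_1$ with $\mathcal S_1$ bounded and linear on $\mathcal B_P$. Suppose that $\mu=0$ unless $\zeta>1/2$, that*
$$0<\liminf\frac{\ln(1/\sigma)}P\le\limsup\frac{\ln(1/\sigma)}P<\zeta\theta_2,\tag{11}$$
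*and that, uniformly in $v$,*
$$\big\|\sigma^{-1}\mathcal Sv-(1-\mu)Tv-\mu P^{-1}T^2v\big\|_\infty\le o(1)\|v\|_1.\tag{12}$$
*Then eventually there are a $P$-periodic function $a$ with two values in $[\delta_1/c,\delta_2/c]$, and a function $v\in\mathcal B_P$ that is positive on $[0,1]$, such that*
$$v(\xi)=(\mathcal Sv)(\xi)+a(\xi)\int_\xi^{\xi+1}v.\tag{13}$$

**Proof.** Choose $\theta_0\in(0,\theta_2)$ with $\zeta\theta_0$ below the lower limit in (11). Choose $\rho>0$ with $2\rho\le\min(\zeta,1-\zeta)$, and with $12\rho\le2\zeta-1$ if $\zeta>1/2$. Put $\ell=\zeta P$.

Let $\mathcal C$ be the set of continuous $S\in\mathcal B_P$ with $|S|\le1$ everywhere and $S\ge\rho$ on $[-\rho P,\rho P]$. It is closed and convex, and it contains $\cos(\pi\xi/P)$. For $\vartheta\in[\theta_0,\theta_2]$, define the $P$-periodic function
$$a=\begin{cases}a_+=1/E(-\vartheta)>1&\text{on }[-\ell,0),\\ a_-=1/E(\theta_1)<1&\text{on }[0,P-\ell).\end{cases}$$
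Both values lie in the required interval. Let $(\mathcal Mv)(\xi)=a(\xi)\int_\xi^{\xi+1}v$. The equation $v=\mathcal Mv$ is solved by $e^{-\vartheta\xi}$ on the first interval and by $e^{\theta_1\xi}$ on the second.

We first solve $v=S+\mathcal Mv$ for a given $S\in\mathcal C$. All estimates hold for large $P$, uniformly in $(S,\vartheta)$.

*Upper bound.* Put $C_\pm=1/|a_\pm-1|$ and $C_0=e^{\theta_2}(C_++C_-+1)$. Define the positive $P$-periodic function
$$W(\xi)=\begin{cases}C_0e^{-\vartheta\xi}-C_+&\text{on }[-\ell,0),\\ C_-+C_0e^{\vartheta\ell+\theta_1(\xi-P+\ell)}&\text{on }[0,P-\ell).\end{cases}$$
Each formula, continued to the right, solves $W=1+\mathcal MW$ on its own interval. Each also dominates $W$ on the next interval of length one. For the first formula this uses $\theta_2\ell-\theta_1(P-\ell)\to-\infty$.

Hence $W\ge1+\mathcal MW$, and $\mathcal M$ is a strict contraction in the supremum norm weighted by $1/W$. The solution $v=\sum_{l\ge0}\mathcal M^lS\in\mathcal B_P$ therefore exists, depends continuously on $(S,\vartheta)$, and satisfies $|v|\le W$.

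*Lower bounds.* Suppose that $\underline v\le S+\mathcal M\underline v$ on $[\xi_0,\xi_1)$ and $\underline v\le v$ on $[\xi_1,\xi_1+1]$. Then $\underline v\le v$ on $[\xi_0,\xi_1)$, by Gronwall's inequality applied backwards to $(\underline v-v)^+$. We use this comparison four times, from right to left.

1. On $[0,\rho P)$, starting from $v\ge-W$, it gives
$$v\ge\rho-(\rho+C_-)e^{\theta_1(\xi-\rho P)}-C_0e^{\vartheta\ell+\theta_1(\xi-P+\ell)}.$$
In particular, $v\ge\rho/2$ on $[0,1]$.
2. On $[-\rho P,0)$, where $S\ge0$, it gives $v\ge\frac\rho2e^{-\vartheta\xi}$.
3. On $[-\ell,-\rho P)$, where $S\ge-1$, it gives $v\ge\frac\rho4e^{-\vartheta\xi}+C_+$.
4. On $[-P,-\ell)$, it gives $v\ge-C_-$.

Together with $|v|\le W$, these bounds show that
$$e^{\vartheta\ell}/C\le\|v\|_1\le Ce^{\vartheta\ell}.\tag{14}$$
On $[-P,0]$, the negative part of $v$ has mass at most $C_-P$. The mass of $W$ there outside $\Omega=[-\ell-\rho P,-\ell+\rho P]$ is $o(e^{\vartheta\ell})$. Thus $\hat v=v/\|v\|_1$ satisfies $\int_\Omega\hat v=1-o(1)$.

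*Invariance.* It follows that $|T\hat v|\le1/2$ everywhere, and that $T\hat v=1/2-o(1)$ on $[-\ell+\rho P,P-\ell-\rho P]$. This interval contains $[-\rho P,\rho P]$. Moreover,
$$P^{-1}(T^2\hat v)(0)=\frac1{2P}\int_{-P}^0T\hat v\ge\frac{2\zeta-1-2\rho}4-o(1).$$
The function $P^{-1}T^2\hat v$ is bounded by $1/4$ and has Lipschitz constant at most $1/(2P)$. If $\zeta>1/2$, it is therefore at least $2\rho-o(1)$ on $[-\rho P,\rho P]$. By (12), $\sigma^{-1}\mathcal S\hat v\in\mathcal C$.

*Fixed point.* Let $\Pi$ be the nearest-point projection onto $[\theta_0,\theta_2]$. The map
$$(S,\vartheta)\mapsto\Big(\sigma^{-1}\mathcal S\hat v,\ \Pi\big(\vartheta-\ln(\sigma\|v\|_1)\big)\Big)$$
sends $\mathcal C\times[\theta_0,\theta_2]$ continuously into itself. For fixed $P$, its first components are uniformly Lipschitz, because $\mathcal S=T\mathcal S_1$. Its image is thus relatively compact, and Schauder's theorem gives a fixed point.

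By (11) and (14), $\sigma\|v\|_1<1$ when $\vartheta=\theta_0$, and $\sigma\|v\|_1>1$ when $\vartheta=\theta_2$. The fixed $\vartheta$ is therefore interior, and $\sigma\|v\|_1=1$. Hence $S=\mathcal Sv$, which is (13). ∎

**Proof of Theorem 1.**

*Step 1: the upper bound.* Use the shift $\alpha$, fix any monic Hurwitz $q$, and fix $\gamma'>\gamma$. Put $\nu_N=N^{-2}e^{-\gamma'N}$. The flow of $\dot y_i=kd_i(t)(y_{i+1}-y_i)$ never increases $[y]$. By Lemma 1, over a time $t$ it multiplies $[y]$ by at most $2e^{-k\nu_Nt}$.

For a solution of (3), let $y^*(t)=\sup_{s\le t}[y(s)]$. The first equation gives
$$[H\eta]\le C_x+\Gamma y^*,\qquad [\eta]\le C_x+Cy^*.\tag{15}$$
Choose $k=(4\Gamma+|b|+1)/\nu_N$. Variation of constants in the second equation gives
$$y^*\le C_x+\frac{2\Gamma}{k\nu_N+b}\,y^*\le C_x+\tfrac12y^*.$$
So $[y]$ and $[\eta]$ are bounded, and $g_N(\alpha)\le CN^2e^{\gamma'N}$ for large $N$.

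*Step 2: restrictions on a smaller gain.* Suppose that, along a subsequence, gains with $\|K\|\le e^{\gamma'N}$ achieve rate $\alpha$, where now $0<\gamma'<\gamma$. Use (2) with a fixed shift $\alpha'\in(\bar\alpha,\alpha)$. Then $p_1<0$, and the disagreement of every solution of (2) tends to zero. We will contradict this with a periodic solution.

Taking $d_i\equiv\delta_1$ shows that Lemma 2 applies. Put $\varepsilon=\omega/k$ and $\beta=-b/k$. By (8),
$$\varepsilon\to0,\qquad |p_1|/k-C\varepsilon^2\le\beta\le C\varepsilon.\tag{16}$$
The roots of $q$ have modulus at most $2\omega$. For $|s|>2\omega$, expand
$$\frac{p(s)}{q(s)}=s+\sum_{l\ge0}r_ls^{-l},\qquad r_0=b,\quad r_1=p_2-q_2-bq_1.\tag{17}$$
Cauchy's estimate on $|s|=3\omega$ gives $|r_l|\le(C\omega)^{l+1}$.

*Step 3: choice of the wave.* On a further subsequence, one of two cases holds throughout.

**Case A: $\beta\ge\varepsilon^2\ln^2(1/\varepsilon)$.** By (16), $|p_1|/k\le2\beta$ for large $N$. Thus $\Lambda=\ln(1/\beta)$ satisfies $\Lambda\le\gamma'N+O(1)$. Choose $c$ attaining the maximum in (4). Choose $\zeta<\theta_1/(\theta_1+\theta_2)$ so close to this bound that $\zeta\theta_2>2\gamma'$.

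**Case B: $\beta<\varepsilon^2\ln^2(1/\varepsilon)$.** By (16), $1/k\le C\varepsilon^2\ln^2(1/\varepsilon)$ and $|\beta|=o(\varepsilon)$. Hence $\omega=k\varepsilon\to\infty$, and both $b$ and $q_1$ are $o(\omega)$. Now (9) and (17) give
$$q_2\ge\omega^2/C,\qquad \omega^2/C\le-r_1\le C\omega^2.$$
Since $kq_2$ is a coefficient of $h$,
$$e^{\gamma'N}\ge\frac{k^3\varepsilon^2}{C}\ge\frac{\varepsilon^{-4}}{C\ln^6(1/\varepsilon)}.$$
Thus $\Lambda=2\ln(1/\varepsilon)$ satisfies $2\Lambda\le(\gamma'+o(1))N$. By (5), we can choose $c$ slightly above $c_0$ so that $\theta_1>\theta_2>2\gamma$. Then choose $\zeta\in(1/2,\theta_1/(\theta_1+\theta_2))$.

In both cases, $\Lambda\to\infty$, $\Lambda\le2\ln(1/\varepsilon)$, and $\limsup2\Lambda/N<\zeta\theta_2$. Fix $\lambda$ strictly between the last two numbers, and put
$$m=\left\lfloor\frac{\lambda N}{2\Lambda}\right\rfloor\ge1,\qquad P=\frac N{2m}.$$
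Then $\lambda/2\le\Lambda/P\le\lambda$. In particular, $P\to\infty$ and $P=O(\ln(1/\varepsilon))$.

*Step 4: application of Lemma 3.* Let $\tau=1/(ck)$ and $Z=\tau T$, and define
$$\mathcal S=-\sum_{l\ge0}r_lZ^{l+1}=\frac\beta cT-r_1\tau^2T^2-\cdots.$$
The series converges, because $\omega\|Z\|\le C\varepsilon P\to0$. Its term of index $l$ has norm at most $C\varepsilon(C\varepsilon P)^l$ from $\|\cdot\|_1$ to $\|\cdot\|_\infty$.

In Case A, take $\sigma=\beta/c$ and $\mu=0$. The terms with $l\ge1$ contribute $O(\varepsilon^2P)=o(\sigma)$.

In Case B, take
$$\sigma=\max(\beta,0)/c-r_1\tau^2P,\qquad \mu=-r_1\tau^2P/\sigma.$$
Then $\varepsilon^2P/C\le\sigma\le C\varepsilon^2\ln^2(1/\varepsilon)$. The negative part of $\beta$ and the terms with $l\ge2$ contribute $O(\varepsilon^2+\varepsilon^3P^2)=o(\sigma)$.

In both cases (12) holds, and $\ln(1/\sigma)\sim\Lambda$ gives (11). Lemma 3 provides $a$ and $v$ satisfying (13).

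*Step 5: the periodic solution.* Put $p^\#(z)=z^np(1/z)$ and $q^\#(z)=z^{n-1}q(1/z)$. The operator $q^\#(Z)$ is invertible, since $\omega\|Z\|\to0$. Define
$$\Phi=Z^nq^\#(Z)^{-1}v,\qquad \phi_i(t)=\Phi(i+t/\tau),\qquad d_i(t)=c\,a(i+t/\tau).$$
These functions are $N$-periodic in $i$, because $N=2mP$, and the $d_i$ are admissible.

Differentiation in $t$ cancels one factor $Z$. At $\xi=i+t/\tau$, we therefore have $q(D)\phi_i=(Zv)(\xi)$. By (17),
$$p(D)\phi_i=\big(p^\#(Z)q^\#(Z)^{-1}v\big)(\xi)=(v-\mathcal Sv)(\xi).$$
On the other hand,
$$d_ik\,q(D)(\phi_{i+1}-\phi_i)=a(\xi)\int_\xi^{\xi+1}v.$$
By (13), $\phi$ solves (2). It is periodic in time. Its disagreement is not identically zero, because $\int_0^1v>0$. This is the required contradiction. ∎

**Remark 1.** The uncertainty in Step 5 takes two values and travels around the cycle. It maintains plateaus of opposite sign, between which information leaks exponentially slowly. In (3), the damping $b$ of these plateaus and the total damping $q_1$ of the zeros have the fixed sum $p_1=n(\bar\alpha-\alpha)$. Above the threshold they cannot both be nonnegative. Case B deals with designs that try to escape this constraint through large, lightly damped zeros.

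For double integrators, the construction rules out consensus at any speed. Let $A=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$, $B=[0,1]^T$ and $K=-[k_1,k_2]$, with $k_1,k_2>0$. Rescaling time gives (2) with $p=s^2$, $q=s+1$ and $k=k_2^2/k_1$. For $d_i\equiv1$, consensus holds exactly when $k>\frac12\cot^2(\pi/N)$ [2, Theorem 3].

**Corollary 1.** *Fix $0<\gamma'<\gamma<\gamma''$, and let $N$ be large. The double integrators satisfy $[x(t)]\to0$ for all admissible $d_i$ and all initial states if $k_2^2/k_1\ge e^{\gamma''N}$. This fails if $k_2^2/k_1\le e^{\gamma'N}$.*

**Proof.** For the first claim, apply Step 1 in the rescaled time with shift $1/2$, so that $q=s+1/2$. Its estimate also holds for every larger $k$.

For the second claim, suppose that consensus holds along a subsequence. The condition from [2], applied with $d_i\equiv\delta_1$, forces $k\to\infty$. With shift $0$, we have $\omega=1$, $\varepsilon=\beta=1/k$ and $\Lambda=\ln k\le\gamma'N$. The choices of Case A and Steps 4–5 then give a periodic solution with nonzero disagreement. ∎

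### 3.2 Rates below the Threshold

The next theorem shows that $\bar\alpha$, when positive, cannot be replaced in Theorem 1 by a smaller number valid for all sectors.

**Theorem 2.** *Assume A1–A2 and $0<\alpha<\bar\alpha$. Take $q=(s+\bar\alpha-\alpha)^{n-1}$, and let $\Gamma$ be the corresponding constant, which is independent of $N$ and of the sector. If*
$$2\hat\delta\,\Gamma<\bar\alpha-\alpha,\tag{18}$$
*then $g_N(\alpha)\le CN$. If $A$ has an eigenvalue with real part greater than $-\alpha$, then also $g_N(\alpha)\ge N/C$.*

**Proof.** Here $b=\bar\alpha-\alpha>0$. Put $\bar d=(\delta_1+\delta_2)/2$ and $w_i=H\eta_i$, and let $\bar w$ be the mean of the $w_i$. Define $\psi$ by
$$\psi_1=0,\qquad k\bar d(\psi_{i+1}-\psi_i)=w_i-\bar w.$$
This is consistent around the cycle. It gives $[\psi]\le N[w]/(k\bar d)$, and the same bound holds for the time derivatives. The variable $\tilde y=y+\psi$ satisfies
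$$\dot{\tilde y}_i=-b\tilde y_i+kd_i(\tilde y_{i+1}-\tilde y_i)+e_i,$$
$$e_i=\bar w+(1-d_i/\bar d)(w_i-\bar w)+b\psi_i+\dot\psi_i.$$
We have $|1-d_i/\bar d|\le\hat\delta$ and $\dot w_i=HF\eta_i+HGy_i$. Hence (15) gives
$$[e]\le C_x+(2\hat\delta\Gamma+CN/k)y^*.$$
The averaging flow does not increase $[\cdot]$. Variation of constants and $[y]\le[\tilde y]+[\psi]$ therefore yield
$$y^*\le C_x+\left(\frac{2\hat\delta\Gamma}b+\frac{CN}k\right)y^*.$$
By (18), the bracket is less than $1$ when $k$ is a large constant multiple of $N$. Then $[y]$ and $[\eta]$ are bounded.

For the lower bound, the spectrum of $A+\delta_1\lambda_1BK$ must lie in $\mathrm{Re}\,s\le-\alpha$. By continuity of eigenvalues, $|\lambda_1|\,\|K\|\ge1/C$. Finally, $|\lambda_1|\le2\pi/N$. ∎

### 3.3 Time-Invariant Nonlinearities

We now return to the uncertainty class stated in [1]. The proof below uses the classical Lur'e–Postnikov function, which depends on the nonlinearities.

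**Theorem 3.** *Assume A1–A2 and fix $\alpha>0$. There is a gain with $\|K\|\le CN^2$ such that $[x(t)]=O(e^{-\alpha t})$ for every solution of (1) and all continuous time-invariant $f_i$ in the sector.*

**Proof.** Use the coordinates of (3) with shift $0$, and fix $q$ with roots in $\mathrm{Re}\,s<-\alpha$. Let $Q\succ0$ solve $F^TQ+QF+2\alpha Q=-I$. Put $\tilde\eta_i=\eta_{i+1}-\eta_i$, $w_i=y_{i+1}-y_i$ and $\varphi_i(w)=f_i(kw)/k$. Each $\varphi_i$ lies in the same sector. Writing $\varphi_i$ for $\varphi_i(w_i)$, we have
$$\dot w_i=-bw_i+H\tilde\eta_i+k(\varphi_{i+1}-\varphi_i).$$
The function
$$V=\sum_i\Big(\tilde\eta_i^TQ\tilde\eta_i+\int_0^{w_i}\varphi_i(s)\,ds\Big)$$
is bounded above and below by positive multiples of $\|\tilde\eta\|^2+\|w\|^2$. It satisfies
$$\dot V+2\alpha V\le-\|\tilde\eta\|^2+C\|\tilde\eta\|\|w\|+C\|w\|^2-\frac k2\sum_i(\varphi_{i+1}-\varphi_i)^2.$$
Since $\sum_iw_i=0$, we have $\min_i\varphi_i\le0\le\max_i\varphi_i$. Thus $\max_i|\varphi_i|\le\sum_i|\varphi_{i+1}-\varphi_i|$, and
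$$\delta_1^2\|w\|^2\le\sum_i\varphi_i^2\le N^2\sum_i(\varphi_{i+1}-\varphi_i)^2.$$
Taking $k$ to be a large constant multiple of $N^2$ gives $\dot V\le-2\alpha V$. ∎

**Corollary 2.** *Assume A1–A2 and $\alpha>\max(0,\bar\alpha)$. Suppose that a gain $K$ admits a $C^1$ function $V$ such that*
$$c_1[x]^r\le V(x)\le c_2[x]^r,\qquad \dot V\le-r\alpha V$$
*for all continuous time-invariant nonlinearities in the sector. The function $V$ and the numbers $c_1,c_2,r>0$ may depend on $N$ and $K$, but not on the nonlinearities. Then $\|K\|\ge g_N(\alpha)=e^{(\gamma+o(1))N}$.*

**Proof.** Linear $f_i$ give the inequality for $\dot V$ at every state and for every $d\in[\delta_1,\delta_2]^N$. It therefore holds almost everywhere along solutions with admissible time-varying $d_i$. So $K$ achieves robust consensus at rate $\alpha$, and Theorem 1 applies. ∎

**Remark 2.** The certificate sought in [1] is of this type, with $r=2$ and $\alpha=\epsilon/2$, where $\epsilon$ is the decay parameter there. Its S-procedure inequality is more restrictive still. As in the circle criterion, it extends to complex vectors and covers every complex gain $d$ in the disc with diameter $[\delta_1,\delta_2]$. Taking the trace of $A+d\lambda_1BK$ gives $k\,\mathrm{Re}(d\lambda_1)\ge n(\alpha-\bar\alpha)$ on that disc. For $\alpha>\bar\alpha$, this forces $\hat\delta<\sin(\pi/N)$. Theorem 1 shows that robust gains exist beyond this bound. Corollary 2 shows that richer multipliers or nonquadratic common Lyapunov functions cannot certify subexponential ones.

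## 4 Numerical Example

We evaluate the bounds for the building temperature model of [1]. Each agent has transfer function $10/(s(50s+1))$, and the sector is $[0.7,1.2]$. Thus $\bar\alpha=0.01$ and $\hat\delta=5/19$. By (5), $\gamma\ge\frac14\ln(12/7)>0.134$.

For $\alpha<\bar\alpha$ and $b=\bar\alpha-\alpha$, we have $p=(s+b)^2-\bar\alpha^2$ and $q=s+b$, so $\Gamma=\bar\alpha^2/b$. Condition (18) becomes $\alpha<0.01(1-\sqrt{10/19})$, which holds for $\alpha\le0.0027$.

| Uncertainty | Required rate | Least gain for large $N$ |
|---|---|---|
| Time-varying | $0<\alpha\le0.0027$ | of order $N$ |
| Time-varying | $\alpha>0.01$ | above $e^{0.134N}$ |
| Time-invariant | any $\alpha>0$ | $O(N^2)$ |
| Time-invariant, certified as in Corollary 2 | $\alpha>0.01$ | above $e^{0.134N}$ |

The value $\epsilon=0.1$ used in [1] corresponds to $\alpha=0.05$, which is above the threshold. Since $\sin(\pi/12)<5/19$, Remark 2 shows that the S-procedure inequality for this rate and sector has no solution once $N\ge12$.

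## 5 Conclusion

For controllable single-input agents on a directed cycle with time-varying input uncertainty in a positive sector, every positive rate above $-\mathrm{tr}(A)/n$ requires a static gain $e^{(\gamma+o(1))N}$, and such a gain suffices. Below the threshold, sufficiently narrow sectors require only $O(N)$. Time-invariant nonlinearities require only $O(N^2)$, but above the threshold this can be certified only by Lyapunov functions that depend on the nonlinearities.

The results do not cover multi-input agents, dynamic controllers, or sectors that violate (18) at rates below the threshold. These cases are left for future work.
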